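# The Limits of Dynamic Programming for Shift Bribery over Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In shift bribery over a social network, a briber pays voters to raise a preferred candidate, and each purchased shift is passed on to the voter's neighbors. For two candidates, Hota, Bandopadhyay and Dey gave a dynamic program with factor $4^w$ for treewidth $w$. They also stated a factor $2^k$ for networks that are $k$ voters away from a forest or a cluster graph. We determine how far these results can be taken under the majority rule with $m$ candidates. Let $\beta=m(m+1)/2$.

We prove unconditionally that pure dynamic programs, modeled as tropical circuits, need $(\beta-\varepsilon)^k$ operations, even when deleting $k$ voters leaves only bounded-size stars or only bounded-size cliques. For two candidates the networks have uniform weights and the base is $3$. Hence pure dynamic programming cannot achieve the stated $2^k$.

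We also prove two tight bounds for arbitrary algorithms, with identity costs and uniform weights. When $m$ is part of the input, the optimal exponent for feedback vertex set number $k$ is $2k\pm O(1)$, assuming the Strong Exponential Time Hypothesis (SETH) for branching programs. For every fixed $m$, the optimal base for treewidth is $\beta$, assuming the primal pathwidth SETH.

## 1 Introduction

A campaign rarely rewrites a voter's opinions, but it can move one candidate up by a few places. Shift bribery models this by putting a price on each such move. Hota, Bandopadhyay and Dey [14] added a social network to the model, so that a bribed voter also moves the candidate up in her neighbors' rankings.

This problem is NP-hard with two candidates, so efficient algorithms must use the structure of the network. The usual approach finds a small set of voters that separates the network, and records what happens to these voters. The running time is governed by the size of that record.

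Two numbers matter for a voter in a separator: the shift she is paid to make, and the shift she receives from the part of the network processed so far. With $m$ candidates this gives $\beta=m(m+1)/2$ combinations. If one fixed set $X$ cuts the network into trivial pieces, it is tempting to enumerate only the first number. The bounds of $2^k$ in [14] are argued in this way, but those arguments do not account for members of $X$ who are convinced by bribed voters outside $X$. We ask whether the second number can be avoided, and show in three settings that it cannot.

### 1.1 Contributions

All results concern the majority rule.

1. **Pure Dynamic Programming.** For every fixed $m$, a $(\min,+)$ circuit that computes the cheapest bribery from the voters' unit prices needs $(\beta-\varepsilon)^k$ gates in the worst case. Here $k$ is the size of a feedback vertex set (FVS) or of a cluster vertex deletion set (CVD) (Theorem 4.4). The edge weights are uniform for $m=2$ and non-uniform for $m>2$. The bound $(3-\varepsilon)^k$ also holds for weighted Dominating Set and, for FVS, for budget-indexed programs with identity costs and weighted voters (Corollary 4.5).

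2. **Feedback Vertex Set with Many Candidates.** Under the SETH for branching programs, no algorithm runs in time $O((n+m)^{2k-2-\varepsilon})$ on $n$ voters, for any fixed $k\ge3$ (Theorem 5.3). This exponent is about twice that of enumerating the bribes in $X$. The problem is also W[SAT]-hard for this parameter (Corollary 5.4).

3. **Treewidth.** We give an algorithm with factor $\beta^w$ (Theorem 3.1). Under the primal pathwidth SETH, this base is optimal for every fixed $m$ (Theorem 5.6). The case $m=2$ is essentially known from Dominating Set, and the result is new for $m\ge3$.

| Parameter | Candidates | Achievable | Not achievable | Scope of lower bound |
|---|---|---|---|---|
| FVS or CVD $k$ | fixed | $\beta^k n^{O(1)}$ | $(\beta-\varepsilon)^k n^{O(1)}$ | tropical circuits, unconditional |
| FVS $k$ | in the input | $(n+m)^{2k+O(1)}$ | $(n+m)^{2k-2-\varepsilon}$ | all algorithms, BP-SETH |
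| Treewidth $w$ | fixed | $\beta^w n^{O(1)}$ | $(\beta-\varepsilon)^w n^{O(1)}$ | all algorithms, pw-SETH |

*Table 1. The first row has linear costs and, for CVD, uniform weights inside the cliques. The other rows have identity costs and uniform weights. Tree decompositions are supplied with the input.*

### 1.2 Related Work

Shift bribery is due to Elkind et al. [9], and Bredereck et al. [4] studied its parameterized complexity. Combinatorial shift bribery [5] also lets one action affect many voters. Our model is that of [14].

With two candidates, the problem is a partial version of Dominating Set. That problem has a $3^w n^{O(1)}$ algorithm [23]. Matching lower bounds were given by Lokshtanov et al. [20] under SETH and by Lampis [19] under the primal pathwidth SETH. Greilhuber and Marx [13] treat partial domination problems on bounded treewidth.

For deletion parameters, the base has been open even for Dominating Set. Goyal et al. [12] obtained $3^k$ for CVD and a conditional lower bound of $(2-\varepsilon)^k$. Esmer et al. [10] left the same gap for hubs, which are sets whose deletion leaves bounded components with bounded neighborhoods. We close both gaps for pure dynamic programming on weighted instances.

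Chen et al. [7] proved a space bound with base $3$ for programs that make a single pass over a given decomposition. A tropical circuit, in contrast, may be tailored to the network and may reuse its inputs in any order. Lower bounds for such circuits go back to Jerrum and Snir [15]; see Jukna [16]. Korhonen [18] and Kluk and Nederlof [17] proved width-based bounds for other problems. We use the exchange argument of this literature, with a construction and a distribution that yield the exact base.

The classical ETH, and with it SETH for fixed clause width, was recently refuted (see [21]). So was the Set Cover Conjecture for bounded set sizes [6]. We use none of these. Both of our hypotheses follow from the hypothesis that CNF-SAT with unbounded clause width needs essentially exhaustive search [8], which remains open [21]. Hardness from branching programs was introduced by Abboud et al. [2]. Using Behrend's sets [3] to make one sum enforce many equalities is an idea of Abboud et al. [1].

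## 2 Preliminaries and Problem Definitions

We write $[a]=\{1,\dots,a\}$ and $[0,a]=\{0,\dots,a\}$. For a vector $t$, $|t|$ is the sum of its entries. Throughout, $0<\varepsilon<1$.

An election has $n$ voters and $m\ge2$ candidates, one of whom is preferred. Put
$$\tau=m-1,\qquad \beta=m(m+1)/2 .$$
The *threshold* $\theta_v\in[0,\tau]$ of a voter $v$ is the number of candidates she ranks above the preferred one.

The voters form a network $G=(V,A)$ with non-negative rational arc weights $w(u,v)$. An undirected edge stands for two opposite arcs of equal weight. Weights are *uniform* if they all equal $1$. A shift vector $s\in[0,\tau]^V$ *convinces* $v$ if
$$s_v+\sum_{(u,v)\in A}\lfloor s_u\,w(u,v)\rfloor\ \ge\ \theta_v .$$
It is *winning* if it convinces more than $n/2$ voters.

**Problem Definition 2.1 (Shift Bribery over Social Network, majority rule).** Given an election, a network, cost functions $\pi_v:[0,\tau]\to\mathbb N$ with $\pi_v(0)=0$, and an integer budget $b$, decide whether some winning $s$ has $\sum_v\pi_v(s_v)\le b$.

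Costs are *linear* if $\pi_v(i)=c_v\, i$ for unit prices $c_v$. They are *identity costs* if every $c_v$ equals $1$.

We describe voters by their thresholds alone. Our hard elections have odd $n$, and all voters of positive threshold may rank the same rival first. The lower bounds therefore hold for plurality as well.

**Definition 2.2 (Pure dynamic program).** A *tropical circuit* has variables and constants as inputs. Its gates are binary, and they are either $\min$ and $+$, or $\max$ and $+$. It must be correct on all non-negative integer inputs. The circuit itself may depend arbitrarily on the election and the network.

We use the following hypotheses in Section 5.

* **BP-SETH** (cf. [2]). For no $\varepsilon$ can satisfiability of branching programs with $N$ variables and $S$ nodes be decided in time $(2-\varepsilon)^N (SN)^{O(1)}$.
* **pw-SETH** [19]. For no $\varepsilon$ can a 3-SAT instance $\varphi$, given with a width-$p$ path decomposition of its primal graph, be decided in time $(2-\varepsilon)^p|\varphi|^{O(1)}$.

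Lampis [19] proved that pw-SETH implies the following. For every $q\ge3$ and every $\varepsilon$, $q$-Coloring has no $(q-\varepsilon)^p n^{O(1)}$ algorithm on $n$-vertex graphs given with a path decomposition of width $p$.

## 3 Results: Parameterized Algorithms

We begin with the upper bounds that the later sections match. Take a nice tree decomposition of width $w$ with empty leaf and root bags, in which each arc is introduced exactly once.

**DP State.** A bag voter $v$ has a state $(s_v,t_v)$ with $s_v\in[0,\tau]$ and $0\le t_v\le\max\{0,\theta_v-s_v\}$. She has at most $\beta$ states. For $j\le n$ and $p\le b$, the entry $DP[s,t,j,p]$ is true if $s$ extends to the forgotten voters so that:

* the forgotten voters cost $p$ in total;
* at least $j$ of them are convinced;
* each bag voter $v$ receives at least $t_v$ along the arcs introduced so far.

**Transitions.**

* *Leaf.* Only the entry with $j=p=0$ is true.
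* *Introduce voter $v$.* Choose any $s_v$ and set $t_v=0$.
* *Introduce arc $(u,v)$.* Consult the child with $t_v$ replaced by $\max\{0,\,t_v-\lfloor s_uw(u,v)\rfloor\}$.
* *Forget $v$.* Add $\pi_v(s_v)$ to $p$. If $s_v+t_v\ge\theta_v$, then $j$ may increase by one.
* *Join.* The children agree on $s$, and their values of $t$, $j$ and $p$ add up.

**Theorem 3.1.** Given a tree decomposition of width $w$, an instance $I$ with arbitrary weights and costs can be solved in time $\beta^w(|I|+b)^{O(1)}$.

*Proof.* Each transition preserves the meaning of the entries. We accept if the root has a true entry with $j>n/2$. Only the running time of a join needs an argument, for which we use a digit-sum device as in [22].

Fix $s$, and let $d_v$ be the number of possible values of $t_v$. Omit the coordinates with $d_v=1$, and read $t$ as a mixed-radix number $\langle t\rangle<\prod_v d_v$. Every carry lowers the digit sum. Hence $t'+t''=t$ holds exactly when $\langle t'\rangle+\langle t''\rangle=\langle t\rangle$ and $|t'|+|t''|=|t|$.

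The join is therefore one product of polynomials in four variables, with exponents $\langle t\rangle,|t|,j,p$. The fast Fourier transform computes it in time $(\prod_v d_v)(|I|+b)^{O(1)}$. Finally, $\sum_s\prod_v d_v\le\beta^{w+1}$. ∎

**Corollary 3.2.**

(a) With identity costs and an FVS of size $k$, the problem can be solved in time $(n+m)^{2k+O(1)}$.

(b) Fix $m$. Suppose that $|X|=k$ and that $G-X$ is a forest, or a cluster graph with uniform weights. Then a $(\min,+)$ circuit of size $\beta^kn^{O(1)}$ computes the minimum cost of a winning vector from the unit prices.

*Proof.* For (a), the treewidth is at most $k+1$, we have $\beta\le m^2$, and we may assume $b\le nm$.

For (b), store the least cost for each $(s,t,j)$ instead of indexing by $p$. The transitions then use only $\min$ and $+$. Forests have pathwidth $O(\log n)$, so in the first case there is a decomposition of width $k+O(\log n)$ without joins.

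In the second case, keep $X$ in every bag and process the cliques in turn. Branch on the total shift in the current clique, capped at $\tau$. Then process its voters one at a time, keeping a capped running total that verifies the choice. The chosen total and the shifts on $X$ determine which voters of the clique are convinced. This multiplies the number of states by at most $m^2$. ∎

## 4 Results: Pure Dynamic Programming

### 4.1 The Network

Fix $m$ and integers $\rho,r\ge1$, and let $M\ge2$. The set $X$ consists of $M$ *blocks* $B_1,\dots,B_M$ of $\rho$ voters each, so $k=\rho M$. All these voters have threshold $\tau$.

Consider the distribution on $[0,\tau]$ that gives $i$ probability $(\tau-i+1)/\beta$. Let $h$ be a most likely value of the sum of $\rho$ independent samples.

For $Z\subseteq X$ and $\sigma\in[0,\tau]^Z$, a *sensor of $\sigma$* is a voter of threshold $1$. She is joined to each $x\in Z$ with $\sigma_x<\tau$ by an edge of weight $1/(\sigma_x+1)$. Thus $X$ convinces her exactly when $s_x>\sigma_x$ for some $x\in Z$.

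A *team* is a tuple $y\in[M]^r$. It *sees* the voters in $Z_y=B_{y_1}\cup\dots\cup B_{y_r}$. A *view* of $y$ is a vector $\sigma\in[0,\tau]^{Z_y}$ with sum $h$ on each of these blocks. We add the following voters.

1. For each block $B$ and each $\sigma\in[0,\tau]^B$ with $|\sigma|=h-1$, add a sensor of $\sigma$.
2. For each team $y$ and each of its views $\sigma$, add a sensor $u_{y,\sigma}$ of $\sigma$.
3. For each such $y,\sigma$ and each $a\in[0,\tau]^{Z_y}$, add a *supplier* $v_{y,\sigma,a}$ of threshold $0$. Join her to $u_{y,\sigma}$ with weight $1$, and to each $x$ with $a_x>0$ with weight $a_x$.

This is the *star version*. In the *clique version*, the suppliers of each sensor are also pairwise joined with weight $1$. The arguments below apply to both versions.

There are $O(k^r)$ voters. Every component of $G-X$ has at most $1+m^{\rho r}$ voters and at most $\rho r$ neighbors in $X$. For $m=2$, all weights equal $1$.

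Call a shift vector *clean* if it bribes only suppliers and members of $X$, and convinces all voters above. Call it an *exact scheme* if:

* it has sum $h$ on every block;
* for each team $y$, it gives shift $1$ to one supplier $v_{y,\sigma,a^y}$ with $\sigma=s|_{Z_y}$, and it bribes nobody else outside $X$;
* $s_x+\sum_y a^y_x=\tau$ for every $x\in X$, where $a^y_x=0$ for $x\notin Z_y$.

Exact schemes exist, because team $(i,\dots,i)$ can supply whatever $B_i$ lacks. Let $F_1$ be the total shift on $X$, let $F_2$ be the total shift on suppliers, and let $F_3=\sum|a|\,s_{v_{y,\sigma,a}}$.

**Lemma 4.1.** Exact schemes are clean. For every clean vector, $(F_1,F_2,F_3)$ is lexicographically at least $(Mh,\ M^r,\ \tau k-Mh)$, with equality precisely for exact schemes.

*Proof.* Without being bribed, the type 1 sensors of a block are all convinced exactly when the block has sum at least $h$. So a clean vector has $F_1\ge Mh$.

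Suppose that every block has sum $h$. Then $X$ convinces $u_{y,\sigma}$ exactly when $\sigma\ne s|_{Z_y}$. The one remaining sensor of each team needs a bribed supplier, so $F_2\ge M^r$.

If equality holds here too, each team has one bribed supplier, with shift $1$ and the correct view. Then $x$ is convinced exactly when $s_x+\sum_ya^y_x\ge\tau$. Summing over $x$ gives $F_3\ge\tau k-Mh$, with equality precisely when all these inequalities are tight. The same observations show that exact schemes are clean. ∎

### 4.2 Counting Gates

An exact scheme is determined by its restriction to the suppliers, which is a $0/1$ vector. Let $\mathcal Z$ be the set of these vectors. A tropical circuit *exposes* $\mathcal Z$ if the following hold.

* It computes $c\mapsto\min_{p\in W}\langle p,c\rangle$, or the corresponding maximum, for a finite set $W$.
* Some of its inputs are identified with the suppliers.
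* For some strictly positive $c^*$, the optimal vectors of $W$, restricted to these inputs, form exactly $\mathcal Z$.

**Lemma 4.2.** In a circuit exposing $\mathcal Z$, every exact scheme can be assigned to a gate so that the following holds. Each gate used has a partition $Y_1,Y_2,Y_3$ of the teams with $|Y_i|\le M^r/2$. If $x\in X$ is seen by teams from two different parts, then the four numbers
$$s_x\quad\text{and}\quad t_i(x)=\sum_{y\in Y_i}a^y_x\quad(i=1,2,3)$$
are the same for all schemes assigned to that gate.

*Proof.* The computed function is positively homogeneous. Scaling $c$ to infinity shows that all constants in the circuit may be replaced by $0$.

A *parse tree* is obtained by unfolding the circuit into a tree, keeping both children of each $+$ gate and one child of every other gate. It produces the vector that counts how often each input occurs at its leaves. Let $P$ be the set of produced vectors. The circuit optimizes $\langle p,c\rangle$ over $P$. By homogeneity and continuity, the optima over $P$ and $W$ agree for all real $c\ge0$.

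Let $P^*\subseteq P$ and $W^*\subseteq W$ be the sets of optimal vectors at $c^*$. Since $c^*$ is strictly positive, we may compare the one-sided derivatives at $c^*$ in every direction. This gives $\operatorname{conv}P^*=\operatorname{conv}W^*$, which has two consequences.

* Every $z\in\mathcal Z$ is the supplier part of a vector in $P^*$, since a $0/1$ vector in $\mathcal Z$ is a vertex of $\operatorname{conv}\mathcal Z$.
* A linear form in the supplier coordinates that is constant on $\mathcal Z$ is constant on $P^*$.

For each scheme, fix a parse tree producing such a vector $p\in P^*$. It has $M^r$ supplier leaves, one per team. Take the deepest node with more than $M^r/2$ of them below it. This node is a copy of a $+$ gate, and we assign the scheme to that gate. Write $p=p_1+p_2+p_3$, where $p_1$ and $p_2$ are produced by the node's first and second subtrees. Each $p_i$ accounts for at most half of the teams.

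Suppose that $p=p_1+p_2+p_3$ and $p'=p'_1+p'_2+p'_3$ come from schemes assigned to the same gate. Exchanging the first subtrees gives two vectors of $P$ whose values at $c^*$ sum to twice the optimum. So both lie in $P^*$. The same holds for the second subtrees. Therefore every linear form $L$ that is constant on $\mathcal Z$ satisfies $L(p_i)=L(p'_i)$ for $i=1,2$, and hence also for $i=3$.

Define
$$N_y=\sum_{\sigma,a}z_{y,\sigma,a},\qquad V_{y,x}=\sum_{\sigma,a}\sigma_x\,z_{y,\sigma,a},\qquad A_x=\sum_{y,\sigma,a}a_x\,z_{y,\sigma,a}.$$
The forms $N_y$ equal $1$ on $\mathcal Z$. So the set $Y_i$ of teams occurring in $p_i$ depends only on the gate.

Now let $y\in Y_i$ and $y'\notin Y_i$ both see $x$. The form $V_{y,x}-V_{y',x}$ vanishes on $\mathcal Z$ and takes the value $s_x$ on $p_i$. So the gate determines $s_x$.

Finally, $V_{y,x}+A_x$ equals $\tau$ on $\mathcal Z$. Its value is $s_x+t_i(x)$ on $p_i$, and $t_j(x)$ on $p_j$ for $j\ne i$. So the gate determines the other three numbers as well. ∎

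The circuit is free to choose its partitions. We therefore need a single distribution under which the four numbers are hard to guess for every partition. A Dirichlet–multinomial distribution with total parameter $2$ has this property.

**Lemma 4.3.** For all $m$ and $\varepsilon$ there are $\rho$ and $r$ such that, for all $M\ge2$, every circuit exposing $\mathcal Z$ has at least $(\beta-\varepsilon)^k$ gates.

*Proof.* **The distribution.** For $\lambda\ge0$, let
$$\phi_t(\lambda)=\prod_{j=0}^{t-1}\frac{\lambda+j}{j+1}$$
be the coefficient of $\zeta^t$ in $(1-\zeta)^{-\lambda}$. For a block $B_\ell$ and a team $y$, put
$$\lambda_\ell(y)=\frac{2\,|\{j:y_j=\ell\}|}{rM^{r-1}}.$$
Extend $\lambda_\ell$ additively to sets of teams. Its total is $2$.

Independently for each $\ell$ and each $x\in B_\ell$, draw non-negative integers $s_x$ and $(a^y_x)_y$ with sum $\tau$. Each outcome has probability
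$$\frac1\beta\prod_y\phi_{a^y_x}(\lambda_\ell(y)).$$
Multiplying the generating functions gives $\Pr[s_x=i]=\phi_{\tau-i}(2)/\beta=(\tau-i+1)/\beta$, so the probabilities sum to $1$. Also, $a^y_x=0$ whenever $y$ does not see $x$.

The outcome is an exact scheme if every block has sum $h$. By the choice of $h$, this happens with probability at least $(\tau\rho+1)^{-M}$.

**Most blocks are split evenly.** Fix a gate with partition $Y_1,Y_2,Y_3$. Fix $0<\eta<1$ with $(1+\eta)^\tau<\beta$. Call $B_\ell$ *good* if $\lambda_\ell(Y_i)\le1+\eta$ for $i=1,2,3$. A good block is seen from at least two parts.

Let $f$ be the indicator of $Y_i$ on a uniformly random team, and let $\alpha=\mathbb Ef\le1/2$. Put $f_j(\ell)=\mathbb E[f\mid y_j=\ell]-\alpha$. The functions $f_j(y_j)$ are projections of $f-\alpha$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb Ef_j^2\le\operatorname{Var}f\le1/4$. Moreover,
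$$\tfrac12\lambda_\ell(Y_i)-\alpha=\frac1r\sum_{j=1}^r f_j(\ell).$$
By Cauchy–Schwarz, the mean square of this quantity over $\ell$ is at most $1/(4r)$. So it exceeds $\eta/2$ for at most a $1/(r\eta^2)$ fraction of the blocks. Taking all three parts into account, at least a $1-3/(r\eta^2)$ fraction of the blocks are good.

**Each gate has small probability.** If $\lambda\le1+\eta$, then $\phi_t(\lambda)\le(1+\eta)^t$. Let $x$ lie in a good block $B_\ell$. Any prescribed values $s_x,t_1,t_2,t_3$ with sum $\tau$ have probability
$$\frac1\beta\prod_{i=1}^3\phi_{t_i}(\lambda_\ell(Y_i))\le\frac{(1+\eta)^\tau}{\beta}.$$
By Lemma 4.2, the gate prescribes these values for every $x$ in a good block. The draws for different $x$ are independent, and every exact scheme is assigned to some gate. The number of gates is therefore at least
$$\left[(\tau\rho+1)^{-1/\rho}\left(\frac{\beta}{(1+\eta)^\tau}\right)^{1-3/(r\eta^2)}\right]^k .$$
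Choose $\eta$ small, and then $r$ and $\rho$ large. ∎

These lemmas give our first main result.

**Theorem 4.4.** Fix $m\ge2$ and $\varepsilon$. For infinitely many $k$, there is an election on an undirected network $G$ with $k^{O(1)}$ voters and a set $X$ of $k$ voters such that:

1. all components of $G-X$ are stars of bounded size with uniform weights;
2. every $(\min,+)$ circuit that computes the minimum cost of a winning vector from the unit prices has at least $(\beta-\varepsilon)^k$ gates.

The same holds with cliques in place of stars. For $m=2$, the whole network has uniform weights.

*Proof.* Let $n_0$ be the number of voters constructed in Section 4.1, and add $n_0-1$ isolated voters of threshold $1$. Let $F_0$ be the total shift on sensors and on the added voters. A vector with $F_0=0$ is winning exactly when it is clean.

Take the prices $c^*$ given by the linear form $K^3F_0+K^2F_1+KF_2+F_3$, with $K$ large. They are strictly positive. By Lemma 4.1, the cheapest winning vectors are precisely the exact schemes. So the circuit exposes $\mathcal Z$, and Lemma 4.3 applies. ∎

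The tables in [14] are indexed by the budget and maximize the support gained. Part (b) below covers that layout.

**Corollary 4.5.** For every $\varepsilon$ and infinitely many $k$, each of the following requires $(3-\varepsilon)^k$ gates on some graph with $k^{O(1)}$ vertices.

(a) A $(\min,+)$ circuit for the minimum weight of a dominating set. This holds even if deleting $k+1$ vertices leaves bounded stars, or bounded cliques, with bounded neighborhoods.

(b) A $(\max,+)$ circuit that takes voter weights $g_v$ and computes $\max_{|D|\le b}\sum_{v\in N[D]}g_v$, for a suitable budget $b$. This holds even if the graph has an FVS of size $k$.

*Proof.* Use the network of Section 4.1 with $m=2$.

(a) Add one vertex adjacent to all suppliers, and fix its weight to $0$. The circuit now computes the least weight of a set that dominates $X$ and the sensors. The vector $c^*$ from Theorem 4.4 shows that it exposes $\mathcal Z$.

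(b) Take the star version and attach a private leaf to each supplier and each member of $X$. Let $b=Mh+M^r$. Fix the suppliers' own weights to $0$, and identify each supplier with the input of her leaf. Choose positive weights for the other voters that lexicographically maximize the number of them reached, then maximize $F_2$, then minimize $F_3$. The last two forms are read on the leaves.

Each member of $D$ reaches at most one leaf. An exact scheme reaches $b$ leaves, all of $X$ and all sensors, so an optimal $D$ does too. Such a $D$ contains only leaves and their parents. Replacing leaves by their parents gives a clean vector with $F_1+F_2=b$ that reaches the same leaves.

By Lemma 4.1, $F_2\le M^r$, and the optimal vectors are precisely those of the exact schemes. So the circuit exposes $\mathcal Z$. ∎

## 5 Results: Parameterized Hardness

We turn to arbitrary algorithms. In this section all networks are undirected, all weights are uniform, and all costs are identity costs.

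### 5.1 Threshold Systems

A *threshold system* with integers $1\le R\le\tau$ has variables $u$, each with a non-empty list $L_u\subseteq[0,R]$. The *literals* of $u$ are $u$ and $\bar u=R-u$, with lists $L_u$ and $R-L_u$. A constraint has the form $\ell_1+\dots+\ell_d\ge\theta$, with distinct literals and $\theta\in[0,\tau]$.

A constraint may be *hosted* by one of its literals. We require that a host occurs in no other hosted constraint. The graph $H$ of the system has:

* a vertex for each literal;
* for each variable, a *link* vertex adjacent to its two literals;
* for each unhosted constraint, a vertex adjacent to its literals;
* for each hosted constraint, edges from the host to the other literals of the constraint.

A host thus serves as a variable and as a constraint at the same time.

**Lemma 5.1.** Every threshold system can be turned into a bribery instance with $m=\tau+1$ and $n=O(R\,|V(H)|)$ that is a yes-instance exactly when the system is satisfiable. The network is $H$ with added leaves and isolated voters.

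*Proof.* Links get threshold $R$. Constraint vertices and hosts get the threshold of their constraint. Other literals get threshold $0$. The budget $b$ is $R$ times the number of variables.

Consider a literal with list $L$. For consecutive elements $i<i'$ of $L\cup\{0\}$, attach to it $2(i'-i)$ leaves of threshold $i'$. A shift $s$ on the literal then convinces at most $2s$ unbribed leaves. If no leaf is bribed, equality holds exactly when $s\in L\cup\{0\}$.

Let $n_0$ be the number of voters so far, and put $t=2b+|V(H)|$. Add $n_0$ isolated voters of threshold $0$ and $2t-1$ isolated voters of threshold $1$. A vector wins exactly when it convinces at least $t$ voters besides the $n_0$ isolated supporters. A solution of the system does so at cost $b$.

Conversely, take a winning vector of cost at most $b$, and let $e$ be its total shift outside the literals. Besides the isolated supporters, it convinces at most
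$$|V(H)|+e+2(b-e)=t-e$$
voters. So $e=0$, all of $H$ is convinced, and each literal has a shift that is in its list or is $0$.

The links give $s_u+s_{\bar u}\ge R$, and the budget forces equality for every variable. If $s_u=0$, then $s_{\bar u}=R$ lies in $R-L_u$, so $0\in L_u$. Thus $s_u\in L_u$ in all cases. Finally, each constraint vertex and each host receives exactly the left side of its constraint. ∎

### 5.2 Feedback Vertex Set as a Parameter

Take a branching program with $N$ variables and $S\ge2$ nodes. Sweep through its variables $S$ times, staying at the current node whenever it does not query the current variable. This gives $T=SN$ steps. Each step reads a fixed input bit and updates a state in $[0,S-1]$.

Fix integers $\kappa,D\ge1$ and let $P=2^{\lceil N/(2\kappa D)\rceil}$. Pad the input and split it into $2\kappa$ blocks, each viewed as a vector $y\in[0,P-1]^D$. Write $\delta_i(q,y)$ for the state after step $i$, when the previous state is $q$ and the block being read is $y$.

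We will store $\kappa$ blocks in the shifts of $\kappa$ hosts, and the other $\kappa$ blocks in the influence these hosts receive. Following Behrend [3], encode a block by
$$\gamma(y)=S^2\Big(\sum_{l=0}^{D-1}y_l\,(TP)^l+\|y\|_2^2\,(TP)^D\Big).$$
This map is injective and takes values below $S^2DP^2(TP)^D$. For $L\le T$, it also satisfies
$$\gamma(y^1)+\dots+\gamma(y^L)=L\,\gamma(y)\quad\Longrightarrow\quad y^1=\dots=y^L=y. \tag{1}$$
To see this, divide by $S^2$. No carries occur in the lowest $D$ digits in base $TP$. So $\sum_i y^i=Ly$ and $\sum_i\|y^i\|_2^2=L\|y\|_2^2$, which give $\sum_i\|y^i-y\|_2^2=0$.

**Variables.** Put $R=TS^2DP^2(TP)^D$, and let $C$ be the image of $\gamma$. Let $I_j$ be the set of steps that read block $\kappa+j$. Let $\omega_i=1$ for even $i$ and $\omega_i=S$ for odd $i$. We use:

* $x_j$ for $j\in[\kappa]$, and $a_i$ for $i\in\bigcup_jI_j$, all with list $C$;
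* $f_j$ for $j\in[\kappa]$, with list $|I_j|\cdot C$;
* $q_0,\dots,q_T$, where $q_i$ has list $\omega_i\cdot[0,S-1]$, except that $q_0$ is restricted to the initial state and $q_T$ to the accepting state;
* $e_i$ for $i\in[T]$, whose list consists of all values $\gamma(y)+\omega_{i-1}q+\omega_i\delta_i(q,y)$.

**Constraints.** Let $r_i$ denote $x_j$ if step $i$ reads a block $j\le\kappa$, and $a_i$ otherwise. We impose
$$r_i+q_{i-1}+q_i+\bar e_i\ge R\qquad(i\in[T]), \tag{2}$$
$$x_j+\bar x_j+\sum_{i\in I_j}a_i+\bar f_j\ge2R\qquad(j\in[\kappa]). \tag{3}$$
Constraint (3) is hosted by $x_j$.

Let $J\le5T+3\kappa$ be the number of literal occurrences in (2) and (3). For each occurrence $\ell$, add a variable $u$ with list $[0,R]$ and the constraint $\bar\ell+u\ge R$, which says $u\ge\ell$. Over these $J$ variables, add the constraint
$$\sum_u\bar u\ \ge\ R(J-T-2\kappa). \tag{4}$$
Set $\tau=RJ$.

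**Lemma 5.2.** The system is satisfiable exactly when the program accepts some input. Its graph has an FVS of size $\kappa+1$.

*Proof.* Given an accepted input, let $x_j$ and $a_i$ encode their blocks, and let $q_i$ encode the run. Choose $e_i$ and $f_j$ to make (2) and (3) tight, and set each $u$ equal to its literal. All lists and constraints are respected.

Conversely, (4) says that $\sum u\le R(T+2\kappa)$, which is the sum of the right sides of (2) and (3). Since $u\ge\ell$ for every occurrence, all these constraints are tight.

Tightness of (3) gives $\sum_{i\in I_j}a_i=f_j$. By (1), all $a_i$ with $i\in I_j$ encode the same block. Together with the $x_j$, these blocks define one input.

Tightness of (2) gives $r_i+q_{i-1}+q_i=e_i$. The two lowest base-$S$ digits of this number identify the two states, and the remaining digits identify the block. The list of $e_i$ therefore forces a correct transition. Hence the input is accepted.

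For the second claim, delete the $\kappa$ hosts and the vertex of (4). What remains of each variable is a path, which we contract. No parallel edges arise, because no remaining constraint vertex contains both literals of a variable.

The constraints (2) and the variables $q_i$ now form one path, with the $a_i$ and $e_i$ as pendant vertices. The constraints (3) have disappeared with their hosts. Each $u$ and its constraint form a path with at most one edge to the rest. The result is a forest. ∎

**Theorem 5.3.** Assume BP-SETH. For every fixed $k\ge3$ and every $\varepsilon$, no algorithm solves the problem in time $O((n+m)^{2k-2-\varepsilon})$ on undirected networks with an FVS of size $k$, uniform weights and identity costs.

*Proof.* Take $\kappa=k-1$ and apply Lemmas 5.1 and 5.2. Leaves and isolated voters create no cycles. For constant $\kappa$ and $D$,
$$n+m\le Q:=(SN)^{O(1)}\,2^{(1+2/D)N/(2\kappa)},$$
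and the instance can be written down in time $O(Q^3)$.

Since $2\kappa-\varepsilon>3$, the supposed algorithm would decide satisfiability in time
$$O(Q^{2\kappa-\varepsilon})=(SN)^{O(1)}\,2^{(1+2/D)(1-\varepsilon/(2\kappa))N}.$$
For large $D$, the coefficient of $N$ in the exponent is below $1$. This contradicts BP-SETH. ∎

**Corollary 5.4.** When $m$ is part of the input, the problem is W[SAT]-hard parameterized by the FVS number, even with uniform weights and identity costs.

*Proof.* The defining problem of W[SAT] asks whether a Boolean formula on $\nu$ variables has a satisfying assignment with exactly $K$ true variables [11]. Describe the assignment by $K$ indices of $\lceil\log_2\nu\rceil$ bits each.

Replace each variable by the test that some index equals it, and require the indices to be valid and distinct. This gives a formula of polynomial size, and hence a branching program of polynomial size. Apply the construction with $\kappa=K$ and $D=1$. Then $P\le2\nu$, so the reduction takes polynomial time. The new parameter is at most $K+1$. ∎

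### 5.3 Treewidth as a Parameter

Fix $m$ and an integer $r$. There are $\beta^r$ pairs $(\sigma,t)$ of vectors in $[0,\tau]^r$ with $\sigma_i+t_i\le\tau$ for all $i$. Group them by $(|\sigma|,|t|)$, and call the members of a largest group *colors*. Their number satisfies
$$q\ge\beta^r/(r\tau+1)^2 .$$

We reduce from $q$-Coloring, carrying values along groups of vertices in the style of [20]. Let $F$ be a graph with a path decomposition of width $p$. Order its edges by the first bag that contains both endpoints. We build a threshold system with $R=\tau$.

**Wires.** For each vertex of $F$, create a *wire* between every two of its incident edges that are consecutive in this order. The earlier edge is the wire's left end, and the later edge is its right end. For each $i\in[r]$, the wire has variables $x_i,y_i,y'_i$ with list $[0,\tau]$. It also has the constraint $x_i+y_i+y'_i\ge\tau$, hosted by $x_i$.

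**Edges.** An *option* of an edge assigns different colors to its endpoints. Each option $o$ has a variable $z_o$ with list $\{0,\tau\}$. For each edge we require $\sum_oz_o\ge\tau$.

Suppose that a wire ends at this edge and that $o$ gives the wire's vertex the color $(\sigma,t)$. For each $i\in[r]$, add the following constraints.

* At a left end: $\ x_i+\bar z_o\ge\sigma_i$, $\ \bar x_i+\bar z_o\ge\tau-\sigma_i$, and $\ \bar y_i+\bar z_o\ge\tau-t_i$.
* At a right end: $\ x_i+\bar z_o\ge\sigma_i$ and $\ \bar y'_i+\bar z_o\ge\sigma_i+t_i$.

**Lemma 5.5.** The system is satisfiable exactly when $F$ is $q$-colorable. A path decomposition of its graph of width $rp+O(1)$ can be computed in polynomial time.

*Proof.* Given a proper coloring, set $z_o=\tau$ for the matching option of each edge, and $z_o=0$ for the others. On a wire of color $(\sigma,t)$, set $x_i=\sigma_i$, $y_i=t_i$ and $y'_i=\tau-\sigma_i-t_i$. All constraints hold.

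Conversely, take a solution and choose an option with $z_o=\tau$ for every edge. Suppose that a wire gets the color $(\sigma,t)$ from its left end and $(\sigma',t')$ from its right end. Then $x=\sigma$ and $x\ge\sigma'$. Since $|\sigma|=|\sigma'|$, we get $\sigma=\sigma'$. The hosted constraints give
$$\tau\le x_i+y_i+y'_i\le\sigma_i+t_i+(\tau-\sigma_i-t'_i).$$
So $t'\le t$, and equal sums give $t=t'$. All edges at a vertex thus agree on its color, and the coloring is proper.

For the decomposition, make one bag for each edge $e$ of $F$. It contains the hosts of all wires that start at $e$, end at $e$, or pass over it in the order. The vertices of these wires all lie in the bag of $F$ chosen for $e$. Only the endpoints of $e$ can have two such wires, so there are at most $p+3$ wires in total.

Add to this bag the vertices for the options and constraints of $e$. Put the vertices of each variable $y'_i$ in the bag of the wire's right end. Put the wire's other non-host vertices in the bag of its left end. Each bag gains $O(1)$ vertices, and every edge of the system's graph is covered. ∎

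**Theorem 5.6.** Assume pw-SETH. For every fixed $m\ge2$ and every $\varepsilon$, no algorithm solves the problem in time $(\beta-\varepsilon)^w n^{O(1)}$. This holds even for undirected networks with uniform weights and identity costs, given with a path decomposition of width $w$.

*Proof.* Choose $r$ so large that $q\ge3$ and $(\beta-\varepsilon)^r<q$. Apply Lemmas 5.1 and 5.5. The added leaves and isolated voters increase the width by at most one. The supposed algorithm would solve $q$-Coloring in time $((\beta-\varepsilon)^r)^p\,|V(F)|^{O(1)}$. This contradicts the theorem of Lampis stated in Section 2. ∎

## 6 Conclusion

In all three settings, an algorithm must pay both for what a separator voter is bribed to do and for the influence she receives. Under the stated hypotheses, this gives base $m(m+1)/2$ for treewidth and exponent $2k\pm O(1)$ for feedback vertex sets. For pure dynamic programs, the same base is unconditionally optimal on networks close to forests or cluster graphs.

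The fixed-parameter tractability conclusions of [14] for FVS and CVD remain valid with $3^k$ in place of $2^k$. We have not ruled out a $2^kn^{O(1)}$ algorithm for two candidates by other means, such as algebraic cancellation. Whether one exists is open, already for Dominating Set.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. SODA 2019.
2. A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.
3. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.
4. R. Bredereck, J. Chen, P. Faliszewski, A. Nichterlein, R. Niedermeier. Prices matter for the parameterized complexity of shift bribery. *Information and Computation* 251, 2016.
5. R. Bredereck, P. Faliszewski, R. Niedermeier, N. Talmon. Large-scale election campaigns: Combinatorial shift bribery. *JAIR* 55, 2016.
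6. L. Chen, Y. Mao, G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587.
7. L.-H. Chen, F. Reidl, P. Rossmanith, F. Sánchez Villaamil. Width, depth and space. arXiv:1607.00945.
8. M. Cygan et al. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12, 2016.
9. E. Elkind, P. Faliszewski, A. Slinko. Swap bribery. SAGT 2009.
10. B. C. Esmer, J. Focke, D. Marx, P. Rzążewski. Fundamental problems on bounded-treewidth graphs: The real source of hardness. arXiv:2402.07331.
11. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
12. D. Goyal, A. Jacob, K. Kumar, D. Majumdar, V. Raman. Parameterized complexity of dominating set variants in almost cluster and split graphs. arXiv:2405.10556.
13. J. Greilhuber, D. Marx. The price of being partial: Complexity of partial generalized dominating set on bounded-treewidth graphs. arXiv:2506.01645.
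14. A. Hota, S. Bandopadhyay, P. Dey. Shift bribery over social networks. arXiv:2510.21200.
15. M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *JACM* 29, 1982.
16. S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.
17. K. Kluk, J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.
18. T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901.
19. M. Lampis. The primal pathwidth SETH. arXiv:2403.07239.
20. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. arXiv:1007.5450.
21. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
22. J. M. M. van Rooij. A generic convolution algorithm for join operations on tree decompositions. CSR 2021.
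23. J. M. M. van Rooij, H. L. Bodlaender, P. Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. ESA 2009.
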